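\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SB}{\mathrm{SB}}

\begin{document}

\title{Packet Scheduling in Asymmetric Relay Networks with Independent Links: A Squared-Logarithmic Gap to the Sample-Path Optimum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study dynamic packet scheduling in a wireless relay network whose stations are not statistically identical. The network has any number of subscriber stations and $H$ layers of relays, with one transmission per hop per slot and free choice of the next relay. Links are ON/OFF, independent across stations and slots, with known connection probabilities that are at least $p$. Arrivals are independent and Bernoulli, with unknown rates whose sum is at most one. We give a policy that balances the subscriber queues only within the segments of a ranking. Fix $p$ and $H$, and start the network empty. With probability at least $1-1/T$, at every time up to a given horizon $T$, the total backlog is within $O(\log^2T)$ packets of the least that any schedule could achieve with knowledge of the future. The bound is uniform in the number of stations and in the arrival rates, however many bottlenecks these create. For $p\le1/2$, no causal policy achieves $o(\log^2T)$ in the same sense, and serving the longest connected queue can lose order $\sqrt T$. At load $\rho<1$, a restarted version of our policy is within an additive $O(\log^2\frac{2}{1-\rho})$ of the optimal long-run mean backlog.
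\end{abstract}

\noindent Keywords: Optimal scheduling, wireless relay network, random connectivity, asymmetric queues, sample-path optimality, multiple bottlenecks.

\section{Introduction}

Relay stations extend the coverage of a cell and give each packet a choice of routes to the base station. They also add a stage of queues. The delay of a packet therefore depends on how the scheduler uses links that appear and disappear at random.

Al-Zubaidy, Huang and Yan \cite{AHY} modelled such a network by two sets of parallel queues in tandem, one for the subscriber stations (SS) and one for the relay stations (RS). For statistically identical stations they proposed the most balancing rule: serve the longest connected queue (LCQ) on each hop, and route to the shortest relay queue. They named weaker statistical assumptions and multi-hop networks as further directions. Symmetry is a severe assumption, since the users of a cell differ in both traffic and channel quality. Without it, to our knowledge, no general description of a delay-optimal policy is available even for one hop.

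Two stations show the difficulty. Suppose that each is connected with probability $1/2$ and that their arrival rates are $1/2$ and $1/4$. Station 1 needs every slot in which it is connected. The pair needs every slot in which either is connected. Balancing the queues takes slots away from station 1. Giving it strict priority empties its queue, and the slots in which it alone is connected are then lost to the pair. A large network can have many such bottlenecks, nested in one another and evolving on very different time scales.

In this article we show that one simple policy serves all of these bottlenecks at once, provided that the links are independent and their connection probabilities are bounded below. Its backlog stays close to that of the best schedule in hindsight. The gap does not grow with the number of stations, and its order in the time horizon cannot be improved.

\subsection{Previous Work}

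Tassiulas and Ephremides \cite{TE} found the stability region of parallel queues with random connectivity, and proved that LCQ is stochastically optimal in the symmetric case. Ganti et al.\ \cite{GMT} and Halabian et al.\ \cite{HLVL} treated symmetric systems with several servers. Baek and Park \cite{BP} treated a symmetric two-hop system with one source and one server shared by the hops. The coupling arguments in these papers rest on exchanging identical queues. In \cite{AHY}, the SS and RS queues are compared separately. We use the total backlog, which governs end-to-end delay; the RS queues alone are minimized by never transmitting.

For asymmetric systems, Neely \cite{Neely} obtained delay bounds that do not grow with the number of users. They give the order of the delay in that number, but do not give a small additive gap to the optimum. Sadiq et al.\ \cite{SBV} observed that good schedulers put less emphasis on balancing as the queues grow.

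Sharper results are known in heavy traffic. When there is a single bottleneck (complete resource pooling), MaxWeight and maximum pressure policies asymptotically minimize the workload \cite{Stolyar,DL}. Hurtado-Lange et al.\ \cite{HVM} showed that the error of MaxWeight is then logarithmic. The recent response-time result of Xie et al.\ \cite{XSRG} also assumes a single bottleneck.

The closest work is that of Meyn \cite{Meyn}. He obtained logarithmic regret in heavy traffic for multiclass networks whose workload relaxation has a pointwise optimal solution. The idea of protecting a resource by a logarithmic safety stock is taken from that line of work and from Bell and Williams \cite{BW}. Budhiraja and Johnson \cite{BJ} combined thresholds with a ranking of job types in resource sharing networks with several bottlenecks. These results concern a fixed network as its load approaches a limit, and their constants depend on that network. Our drift estimates use the exponential method of Hajek \cite{Hajek}.

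\subsection{Our Contributions}

Under the assumptions of Section \ref{sec:model}, and for fixed $p$ and $H$, our results are the following.

\begin{itemize}
\item We introduce the \emph{segment balancing} (SB) policy. It uses the connection probabilities and the horizon $T$, but not the arrival rates.
\item We prove that, with high probability, its backlog is within $O(\log^2T)$ of the sample-path minimum at all times up to $T$ (Theorem \ref{thm:main}). The bound is uniform in the numbers of subscribers and relays, and in all arrival rates with sum at most one. A restarted version has a corresponding long-run guarantee at every load below one (Theorem \ref{thm:long}).
\item We prove that, for $p\le1/2$, the order $\log^2T$ is the best possible for such a uniform bound (Theorem \ref{thm:lower}). We also show that the most balancing rule can lose order $\sqrt T$ (Theorem \ref{thm:lcq}).
\end{itemize}

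The main obstacle to a uniform bound is that the service rates of some queues, and the gaps between competing capacity constraints, can be exponentially small in the number of stations. Lemma \ref{lem:structure} replaces these gaps by a \emph{relative} margin of order $p^2$, which is present for every vector of rates.

Section \ref{sec:model} describes the model and Section \ref{sec:policy} defines the policy. Section \ref{sec:results} presents the upper and lower bounds, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Model Description}\label{sec:model}

The network has $L$ subscriber stations, $H\ge0$ layers of relay stations, and a base station. Layer $h$ has $K_h\ge1$ relays. Every station has an infinite buffer, which is empty at time $0$. The case $H=1$ is the network of \cite{AHY}, and $H=0$ is that of \cite{TE}.

In each slot $t=1,2,\ldots$, the connectivities are observed first. Hops $0,1,\ldots,H$ are then executed in this order. Finally, the new arrivals join the SS queues.

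\subsection{Formulation and Statistical Assumptions}

\begin{itemize}
\item Station $v$ (an SS or an RS) is connected in a slot with probability $p_v\in[p,1]$, where $p>0$.
\item SS $i$ receives one packet in a slot with probability $\lambda_i$, and none otherwise. We assume $\sum_i\lambda_i\le1$.
\item All arrivals and connectivities are independent, across stations and slots.
\item $X_i(t)$ and $Y_j(t)$ are the queue lengths of SS $i$ and RS $j$ at time $t$, that is, at the end of slot $t$.
\end{itemize}

At most one packet is delivered per slot, so the assumption on the rates admits every stabilizable network. It also admits critically loaded networks and some overloaded ones. For a set $U$ of stations, write
\[
q(U)=\prod_{v\in U}(1-p_v),\qquad f(U)=1-q(U).
\]
Thus $f(U)$ is the probability that some station of $U$ is connected. For a set of subscribers, $\lambda(U)=\sum_{i\in U}\lambda_i$, and similarly for other vectors.

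\subsection{Feasible Controls}

On hop $0$, at most one packet is withdrawn, from a connected, non-empty SS. On hop $h\ge1$, at most one packet is withdrawn, from a connected, non-empty RS of layer $h$. A packet withdrawn on hop $h<H$ is inserted in any RS of layer $h+1$ that the scheduler chooses. As in the algorithm of \cite{AHY}, it may be forwarded again in the same slot. A packet withdrawn on hop $H$ leaves the network.

\subsection{Policies for Dynamic Packet Scheduling}

A \emph{schedule} is any sequence of feasible controls. A \emph{policy} $\pi$ selects the controls of each slot from the past and the current connectivities. It may randomize, and it may depend on all the statistics. Let $B^\pi(t)$ be the total number of packets in the network at time $t$ under $\pi$.

For a given sample path, let $B^*(t)$ be the minimum total backlog at time $t$ over all schedules. The minimizing schedule may depend on $t$ and on the entire path. Hence $B^*(t)\le B^\pi(t)$ for every policy.

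\section{The Segment Balancing Policy}\label{sec:policy}

Fix a horizon $T\ge2$ and a failure probability $\delta\in(0,1)$. Put
\begin{equation}\label{eq:par}
\ell=\ln\frac{16(H+1)T}{\delta},\qquad \theta=\frac{p^2}{8},\qquad \kappa=1-4\theta,\qquad \Lambda=\Big\lceil\frac{3\ell}{\theta^2p}\Big\rceil .
\end{equation}
The policy ranks the subscribers by the estimated load of their own links. It then selects some of them to hold the backlog.

\medskip
\noindent\textbf{Definition: Ranking.} SS $i$ becomes \emph{ranked} at the time $T_i$ of its $\lceil\Lambda p_i\rceil$-th arrival. Ranks $1,2,\ldots$ are assigned in order of these times, with ties broken by label. Put
\[
a_i=\Lambda/T_i,\qquad \hat\lambda_i=p_ia_i .
\]
Thus $a_i$ is non-increasing in the rank. Let $P_r$ be the set of stations of rank at most $r$, with $P_0=\emptyset$.

\medskip
\noindent\textbf{Definition: Reservoirs.} Let $g(U)=\kappa f(U)-\hat\lambda(U)$. The station of rank $r$ is a \emph{reservoir} if
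\[
g(P_r)<g(P_j)\quad\text{for all }0\le j<r .
\]
The other ranked stations are \emph{ordinary}. A reservoir is \emph{full} when it holds at least $\Lambda$ packets. The \emph{weight} of a reservoir is $\min(X_i,\Lambda)$. The weight of any other SS is $X_i$.

\medskip
\noindent\textbf{Definition: SB Policy.} In each slot, cut the ranking immediately after every full reservoir. This divides the subscribers into \emph{segments}. The unranked stations belong to the segment that follows the last cut.
\begin{enumerate}
\item Order the subscribers by segment, and by decreasing weight within a segment. Serve the first connected, non-empty SS in this order.
\item Insert each packet that enters a layer in an RS with the smallest $Y_j/p_j$.
\item After the insertion, serve the connected, non-empty RS of that layer with the largest $Y_j/p_j$.
\end{enumerate}
All ties are broken by label.

\subsection{SB Policy Implementation}

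The rank and the type of a station are determined at time $T_i$ and never change. The reservoir test needs only the running values of $q(P_r)$, $\hat\lambda(P_r)$ and $\min_{j<r}g(P_j)$. Each slot requires one pass through the stations. While no reservoir is full, Step 1 is the LCQ rule.

The next lemma explains the choice of reservoirs. Its proof is in Appendix \ref{app:structure}.

\begin{lem}\label{lem:structure}
Let $r$ be zero or the rank of a reservoir.
\begin{enumerate}
\item[(a)] If $U$ is a set of ordinary stations ranked after $r$ and before the next reservoir, if there is one, then $\hat\lambda(U)\le\kappa\,q(P_r)f(U)$.
\item[(b)] If $r\ge1$ and $D\subseteq P_{r-1}$, then $q(P_r\setminus D)f(D)\le\kappa\,\hat\lambda(D)$.
\end{enumerate}
\end{lem}

By (a), ordinary stations drain even if they yield to all of $P_r$. By (b), a set of stations ranked before a reservoir fills up when it yields to the rest of $P_r$. A full reservoir thus keeps all the earlier queues supplied.

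\section{Near-Optimality of the SB Policy}\label{sec:results}

We first define a lower bound on the backlog of every schedule. We then show that the SB policy follows it. Put
\[
k=\lceil\ell/p\rceil,\qquad \Gamma=\frac{3\Lambda}{\theta p}=\frac{24\Lambda}{p^3}.
\]

\subsection{Definition of the Cut Bound}

Fix a sample path. Let $r_1<\cdots<r_m$ be the reservoir ranks at time $T$ that are smaller than $k$, and let $r_0=0$. Define nested sets of stations $S_1,\ldots,S_n$, where $n=m+1+H$. For $b\le m$, let $S_b=P_{r_b}$. Let $S_{m+1}$ be the set of all subscribers, and let $S_{m+1+h}$ consist of the subscribers and layers $1,\ldots,h$.

For $b\le m+1$, cut $b$ is \emph{open} in a slot if some station of $S_b$ is connected. Cut $m+1+h$, for $h\ge1$, is open if some RS of layer $h$ is connected. At most one packet can leave $S_b$ in a slot, and only if cut $b$ is open. A slot is \emph{wasted} on cut $b$ if the cut is open and no packet leaves $S_b$.

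Let $\xi_b(t)$ be the number of exogenous arrivals to $S_b$ in slot $t$, minus the indicator that cut $b$ is open. Define $W_0(t)=0$, $W_b(0)=0$ and
\begin{equation}\label{eq:W}
W_b(t)=\max\{W_b(t-1)+\xi_b(t),\;W_{b-1}(t)\}.
\end{equation}
Unrolling this recursion of Lindley type gives
\begin{equation}\label{eq:path}
W_n(t)=\max\sum_{s=t-u+1}^{t}\xi_{b(s)}(s),
\end{equation}
where the maximum is over $0\le u\le t$ and non-decreasing sequences $b(s)\in\{1,\ldots,n\}$.

Under any schedule, the backlog $Q_b$ in $S_b$ satisfies $Q_b(t)\ge Q_b(t-1)+\xi_b(t)$ and $Q_b(t)\ge Q_{b-1}(t)$. Each sum in (\ref{eq:path}) is therefore a lower bound on the total backlog, whatever the initial state. In particular, $W_n(t)\le B^*(t)$.

\subsection{The Optimality Results}

Call a ranked station \emph{accurate} if $\lambda_i\ge1/T$ and $e^{-\theta}\le\hat\lambda_i/\lambda_i\le e^\theta$. Let $\mathcal A$ be the event that all stations ranked by time $T$ are accurate. The following lemmas concern the SB policy at times $t\le T$. They are proved in Appendix \ref{app:lemmas}.

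\begin{lem}\label{lem:est}
$\Pr(\mathcal A)\ge1-\delta/4$.
\end{lem}

\begin{lem}\label{lem:ord}
On $\mathcal A$, outside an event of probability $\delta/16$, every SS that is not a reservoir always holds fewer than $2\Lambda$ packets.
\end{lem}

\begin{lem}\label{lem:res}
On $\mathcal A$, outside an event of probability $\delta/8$, whenever a reservoir of rank $r$ holds at least $\Gamma$ packets, every station of $P_r$ is non-empty.
\end{lem}

\begin{lem}\label{lem:relay}
Outside an event of probability $\delta/16$, whenever an RS is empty after the insertion step of a slot, every RS of its layer holds fewer than $8\ell/p^2$ packets.
\end{lem}

\begin{thm}\label{thm:main}
Consider any network of Section \ref{sec:model}. With probability at least $1-\delta$,
\[
W_n(t)\le B^*(t)\le B^{\SB}(t)\le W_n(t)+\Delta\qquad\text{for all }t\le T,
\]
where
\[
\Delta=3\Gamma\min(L,k)+\frac{8\ell}{p^2}\sum_{h=1}^H\min(K_h,k)\;\le\;C\Big(\frac1{p^{9}}+\frac H{p^{3}}\Big)\ell^2
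\]
and $C$ is an absolute constant. In particular, for every policy $\pi$, every $t\le T$ and every $x$,
\[
\Pr\big(B^{\SB}(t)>x+\Delta\big)\le\Pr\big(B^\pi(t)>x\big)+\delta .
\]
\end{thm}

\begin{proof}
When a hop is executed, its set of non-empty senders is independent of the current connectivities on that hop. The probability that, in some slot and on some hop, at least $k$ senders are non-empty and none of them is connected is thus at most $(H+1)T(1-p)^k\le\delta/16$. Exclude this event and the exceptional events of Lemmas \ref{lem:est}--\ref{lem:relay}. Their total probability is less than $\delta$.

Let $Q_b$ be the backlog in $S_b$ under SB. Put $D_b(t)=Q_b(t)-W_b(t)$ and $D_b^*=\max_{0\le t\le T}D_b(t)$, with $D_0^*=0$. By (\ref{eq:W}), $D_b$ can increase only in a slot wasted on cut $b$, and then by at most one. Since $W_b\ge W_{b-1}$, at every time
\begin{equation}\label{eq:step}
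D_b(t)\le D_{b-1}^*+Q_b(t)-Q_{b-1}(t).
\end{equation}
Suppose that slot $t$ is wasted on cut $b$. There are three cases.

1) $b\le m$. The station of rank $r_b$ holds fewer than $\Gamma$ packets at time $t-1$. Otherwise it would be a full reservoir, so all of $S_b$ would precede the other subscribers. By Lemma \ref{lem:res}, all of $S_b$ would be non-empty, and the slot would not be wasted. The other stations of $S_b\setminus S_{b-1}$ hold fewer than $2\Lambda\le\Gamma$ packets each, by Lemma \ref{lem:ord}. Applying (\ref{eq:step}) at time $t-1$ gives
\[
D_b^*\le D_{b-1}^*+(r_b-r_{b-1})\Gamma+1 .
\]
Hence $D_m^*\le(\Gamma+1)\min(L,k)$.

2) $b=m+1$. No non-empty SS is connected, so fewer than $k$ subscribers are non-empty at time $t-1$. By Lemma \ref{lem:res}, no reservoir of rank $k$ or more holds as many as $\Gamma$ packets. Together with Lemma \ref{lem:ord}, this shows that every SS outside $P_{r_m}$ holds fewer than $\Gamma$. Therefore
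\[
D_{m+1}^*\le D_m^*+\Gamma\min(L,k)+1\le3\Gamma\min(L,k).
\]

3) $b=m+1+h$ with $h\ge1$. After the insertion step, some connected RS of layer $h$ is empty, and fewer than $k$ relays of that layer are non-empty. Lemma \ref{lem:relay} and (\ref{eq:step}) at time $t$ give
\[
D_b^*\le D_{b-1}^*+(8\ell/p^2)\min(K_h,k).
\]

Adding these bounds gives $D_n^*\le\Delta$. The estimate of $\Delta$ follows from $\Lambda=O(\ell/p^5)$ and $k=O(\ell/p)$.
\end{proof}

For a fixed network and $\delta=1/T$, the theorem gives $\Delta=O(\log T)$. The second logarithm is the cost of uniformity in the number of stations.

We say that the network has \emph{load at most $\rho$} if $\lambda(U)\le\rho f(U)$ for every set $U$ of subscribers, and $\sum_i\lambda_i\le\rho f(\text{layer }h)$ for every $h$. The next result is proved in Appendix \ref{app:long}.

\begin{thm}\label{thm:long}
Suppose that a network of Section \ref{sec:model} has load at most $\rho<1$. There is a periodically restarted version $\pi$ of the SB policy, which uses $\rho$ and the connection probabilities but not the arrival rates, such that
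\[
\limsup_{t\to\infty}\frac1t\sum_{s=1}^t\E\big[B^\pi(s)-B^*(s)\big]\le C\Big(\frac1{p^{9}}+\frac H{p^{3}}\Big)\ln^2\frac{2(H+1)}{p(1-\rho)},
\]
where $C$ is an absolute constant.
\end{thm}

By Little's law, division by the total arrival rate turns this into a bound on the excess mean delay.

\subsection{The Lower Bounds}

The next two theorems are proved in Appendix \ref{app:lower}. The first shows that Theorem \ref{thm:main} with $\delta=1/T$ has the best possible order in $T$, for every $H$ and every $p\le1/2$.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every $H$ and every sufficiently large $T$, there is a network of Section \ref{sec:model}, with $p=1/2$ and $L=\Theta(\log T)$, in which every policy $\pi$ satisfies
\[
\Pr\big(B^\pi(T)-B^*(T)\ge c\ln^2T\big)>1/T .
\]
\end{thm}

The policy in this theorem may know the arrival rates. The rates that we use lie slightly outside the stability region.

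\begin{thm}\label{thm:lcq}
Let $L=2$, $p_1=p_2=1/2$ and $(\lambda_1,\lambda_2)=(1/2,1/4)$, and let any relays be always connected. If $\pi$ serves a longest connected SS in every slot, then
\[
\liminf_{T\to\infty}\Pr\big(B^\pi(T)-B^*(T)\ge\sqrt T/2\big)>0 .
\]
\end{thm}

\section{Conclusion}\label{sec:conclusion}

We studied relay networks with unequal arrival rates and unequal connection probabilities. Balancing all the queues can be far from optimal in such networks. Balancing within segments keeps the backlog within a squared logarithm of the sample-path minimum, for any number of stations, and no policy can improve this order uniformly. The guarantee is additive, and its constants and powers of $1/p$ are large; we have not optimized them. The proof requires independent links with connection probabilities bounded below. It does not cover channels with memory or restrictions on which relay may receive a packet.

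\appendix
\numberwithin{equation}{section}

\section{Proof for Lemma \ref{lem:structure}}\label{app:structure}

\begin{proof}
Identify the stations with their ranks. For $i\notin F$,
\[
g(F\cup\{i\})-g(F)=p_i\big(\kappa q(F)-a_i\big).
\]
Let $F$ have the largest cardinality among the minimizers of $g$ over the subsets of $P_j$. Suppose that $i<i'$, $i\notin F$ and $i'\in F$. Removing $i'$ cannot lower $g$, so
\[
a_i\ge a_{i'}\ge\kappa q(F\setminus\{i'\})\ge\kappa q(F).
\]
Then $F\cup\{i\}$ is also a minimizer, a contradiction. Thus $F$ is one of $P_0,\ldots,P_j$. It follows that $P_r$ minimizes $g$ over the subsets of $P_j$ whenever $j\ge r$ and no reservoir has rank in $(r,j]$.

The inequality $g(P_r\cup U)\ge g(P_r)$ is (a).

For (b), assume $D\ne\emptyset$ and put $z=q(P_{r-1}\setminus D)$. The inequality $g(P_{r-1}\setminus D)\ge g(P_r)$ reads
\[
\hat\lambda(D)+\hat\lambda_r\ge\kappa z\big(p_r+(1-p_r)f(D)\big).
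\]
The ranking gives $\hat\lambda(D)\ge a_r\sum_{i\in D}p_i\ge a_rf(D)$, so $\hat\lambda_r\le p_r\hat\lambda(D)/f(D)$. Combining the two inequalities,
\begin{align*}
q(P_r\setminus D)f(D)=(1-p_r)zf(D)
&\le\frac{\hat\lambda(D)}{\kappa}\cdot\frac{(1-p_r)(f(D)+p_r)}{p_r+(1-p_r)f(D)}\\
&=\frac{\hat\lambda(D)}{\kappa}\Big(1-\frac{p_r^2}{p_r+(1-p_r)f(D)}\Big).
\end{align*}
The last factor is at most $1-p^2\le\kappa^2$.
\end{proof}

\section{Proof for Lemmas \ref{lem:est}--\ref{lem:relay}}\label{app:lemmas}

For use in Appendix \ref{app:long}, we allow each slot to be \emph{blocked}, independently, with probability $\beta\le\theta$. In a blocked slot there are arrivals but no transmissions, and no cut is open. The proof of Theorem \ref{thm:main} applies unchanged to this case.

We use the bounds $(H+1)Te^{-\ell}=\delta/16$, $\theta\le1/8$, $\kappa\le e^{-4\theta}$ and $\theta\Lambda\ge24\ell$. In a drift computation, $\mu_i$ is the probability that SS $i$ is served in the next slot, given the past. The arrivals of that slot are independent of its services.

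\begin{proof}[Proof for Lemma \ref{lem:est}]
Put $x=\Lambda p_i\ge3\ell/\theta^2$. If $\lambda_i<1/T$, the probability that $i$ is ranked by time $T$ is at most $(\lambda_iT)^{\lceil x\rceil}/\lceil x\rceil!\le\lambda_iTe^{-\ell}$. These probabilities sum to at most $Te^{-\ell}$.

There are at most $T$ other stations. If $\hat\lambda_i>e^\theta\lambda_i$, at least $x$ packets arrive in the first $\lfloor xe^{-\theta}/\lambda_i\rfloor$ slots. If $\hat\lambda_i<e^{-\theta}\lambda_i$, fewer than $x$ arrive in the first $\lfloor xe^{\theta}/\lambda_i\rfloor$ slots. Chernoff's bound with parameters $\theta$ and $-\theta$ bounds the sum of the two probabilities by
\[
e^{x(1-e^{-\theta}-\theta)}+2e^{x(1+\theta-e^\theta)}\le3e^{-x\theta^2/3}\le3e^{-\ell}.
\]
The total is at most $4Te^{-\ell}\le\delta/4$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:ord}]
An unranked station holds fewer than $\Lambda$ packets. Let
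\[
V=\sum_{i\text{ ordinary}}\big(e^{\theta(X_i-\Lambda)^+}-1\big).
\]
A station contributes zero at the time it is ranked. Suppose that all the stations ranked so far are accurate.

For $x>\Lambda$, let $U$ be the set of ordinary stations with $X_i\ge x$. Split $U$ into sets $U_r$ according to the rank $r$ of the preceding reservoir, with $r=0$ if there is none. Consider the event that all of $P_r$ is disconnected and some station of $U_r$ is connected. These events are disjoint for different $r$. If one of them occurs in an unblocked slot, the policy serves the segment that contains $U_r$. The station served has weight at least $x>\Lambda$, so it belongs to $U$. Lemma \ref{lem:structure}(a) and $1-\beta\ge e^{-2\theta}$ give
\begin{equation}\label{eq:drain}
\mu(U)\ge(1-\beta)\sum_rq(P_r)f(U_r)\ge e^{2\theta}\hat\lambda(U)\ge e^\theta\lambda(U).
\end{equation}

If $X_i>\Lambda$, the expected change of the $i$-th term of $V$ is at most
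\[
e^{\theta(X_i-\Lambda)}(1-e^{-\theta})(e^\theta\lambda_i-\mu_i).
\]
The vector with entries $e^{\theta(X_i-\Lambda)}\mathbf 1_{\{X_i>\Lambda\}}$ is a non-negative combination of the indicators of the sets $U$. By (\ref{eq:drain}), these changes have a non-positive sum. Each remaining term has expected change at most $\lambda_i(e^\theta-1)\le\lambda_i$. So the drift of $V$ is at most one.

Stop when an inaccurate station is ranked or $V$ reaches $e^{\theta\Lambda}-1$. By Markov's inequality, the stopped process reaches this level by time $T$ with probability at most $T/(e^{\theta\Lambda}-1)\le\delta/16$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:res}]
Put $G=\Lambda/(\theta p)=\Gamma/3$. Part 1 shows that a reservoir which stays full fills the earlier stations. Part 2 shows that a reservoir with $\Gamma$ packets has been full for long enough.

\medskip
\noindent\emph{Part 1.} Fix a rank $r\le T$ and a time $s<T$. Condition on a history up to $s$ in which rank $r$ belongs to a reservoir $j$ and all of $P_r$ is accurate. Let
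\[
V=\sum_{i\in P_r}\big(e^{\theta(\Lambda-X_i)^+}-1\big).
\]

Consider a later slot at whose start $j$ is full. Then $P_r$ is a union of segments, each of which ends with a full reservoir. For $0\le x<\Lambda$, let $D=\{i\in P_r:X_i\le x\}$. If a station of $D$ is served, then the first connected station in the order of Step 1 belongs to $D$: it is either the station served or an empty station of $P_r$.

Let $D'$ be the part of $D$ in the segment that ends at rank $r'$. Then $D'\subseteq P_{r'-1}$, and $D'$ comes last among the stations of $P_{r'}$ in that order. The first connected station thus lies in $D'$ with probability $q(P_{r'}\setminus D')f(D')$. Summing Lemma \ref{lem:structure}(b) over the segments gives
\begin{equation}\label{eq:fill}
\mu(D)\le\kappa\hat\lambda(D)\le e^{-3\theta}\lambda(D).
\end{equation}

Put $w_i=e^{\theta(\Lambda-X_i)}\mathbf 1_{\{X_i<\Lambda\}}$. This vector is a non-negative combination of the indicators of the sets $D$. A term of $V$ with $X_i<\Lambda$ has expected change at most $w_i(1-e^{-\theta})(e^\theta\mu_i-\lambda_i)$. The other terms together increase by at most one, since at most one station is served. By (\ref{eq:fill}) and $\lambda_i\ge e^{-\theta}pa_j$, the drift of $V$ is at most
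\[
1-(1-e^{-\theta})(1-e^{-2\theta})\sum_i\lambda_iw_i\le1-\alpha V,\qquad\text{where }\alpha=\theta^2pa_j<1 .
\]

Let $\tau=\lceil G/a_j\rceil$, so that $\alpha\tau\ge\theta\Lambda$, and suppose that $s+\tau\le T$. Let $\mathcal E$ be the event that $j$ is full at times $s,\ldots,s+\tau-1$. Iterating the drift bound gives
\[
\E[V(s+\tau)\mathbf 1_{\mathcal E}]\le e^{-\alpha\tau}re^{\theta\Lambda}+\tau\le2T .
\]
The probability that $\mathcal E$ occurs and a station of $P_r$ is empty at time $s+\tau$ is therefore at most $2T/(e^{\theta\Lambda}-1)$. The union over $r$ and $s$ has probability at most $2T^3/(e^{\theta\Lambda}-1)\le\delta/16$. On $\mathcal A$ at most $T$ stations are ranked, so every reservoir is covered.

\medskip
\noindent\emph{Part 2.} For $\lambda_j>0$, put $\tau_j=\lceil e^\theta G/\lambda_j\rceil$. The number $A$ of arrivals to $j$ in $\tau_j$ slots satisfies $\E2^A\le e^{\lambda_j\tau_j}\le e^{1.2G}$. Also $\Gamma-\Lambda-1\ge2.8G$. Consider the event that $j$ receives at least $\Gamma-\Lambda$ packets within at most $\tau_j$ consecutive slots up to time $T$. Summing over the slot of the first of these packets bounds its probability by
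\[
T\lambda_j\,2^{-2.8G}e^{1.2G}\le T\lambda_je^{-\ell}.
\]
The sum over $j$ is at most $\delta/16$.

Now work on $\mathcal A$, outside the exceptional events of both parts. Suppose that a reservoir $j$ has $X_j(t)\ge\Gamma$. Accuracy gives $\lambda_j\le e^\theta a_j$, hence $\tau\le\tau_j$. So $X_j>\Lambda$ at all times from $\max(t-\tau,0)$ to $t$. In particular, $s=t-\tau$ is positive and $j$ is ranked by time $s$. Part 1 shows that no station of $P_r$ is empty at time $t$.
\end{proof}

\begin{proof}[Proof for Lemma \ref{lem:relay}]
If $K_h>T$, every packet entering layer $h$ finds an empty RS, and no RS holds more than one packet. Suppose that $K_h\le T$. Fix two relays $i,j$ of the layer and let $Z=Y_j/p_j-Y_i/p_i$. Treat insertion and service as separate steps.

A step that starts from $Z\le0$ ends with $Z\le1/p$, so that $e^{4\theta Z}\le2$. Now suppose that $Z>0$. An insertion cannot increase $Z$. In an unblocked service step, let $w$ be the probability that no RS preferred to $j$ is connected. These relays and $j$ are non-empty. Hence $j$ is served with probability $wp_j$, and $i$ with probability at most $w(1-p_j)p_i$. The expected relative change of $e^{4\theta Z}$ is at most
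\[
w\big[p_j(e^{-4\theta/p_j}-1)+(1-p)p_i(e^{4\theta/p_i}-1)\big]\le4\theta w\Big(-p+\frac{6\theta}{p}\Big)\le0 .
\]
Thus $e^{4\theta Z}$ has drift at most $2$ in each of the $2T$ steps. The probability that $Z$ reaches $8\ell/p^2=\ell/\theta$ is at most $(1+4T)e^{-4\ell}$. The union over at most $HT^2$ ordered pairs has probability at most $\delta/16$. Outside it, $Y_i=0$ implies $Y_j\le Y_j/p_j<8\ell/p^2$.
\end{proof}

\section{Proof for Theorem \ref{thm:long}}\label{app:long}

\begin{proof}
Put $\omega=2(H+1)/(p(1-\rho))$ and
\[
T=\lceil\omega^{C_1}\rceil,\qquad\delta=T^{-6},\qquad\beta=T^{-1/2},\qquad\nu=p(1-\rho)/4 .
\]
Here $C_1$ is a large absolute constant. Since $\omega\ge2$, any fixed polynomial in $\omega$ and $\ln T$ is at most $T^{1/8}$ once $C_1$ is large enough. We use this for finitely many polynomials. In particular, $\beta\le\min\{\theta,(1-\rho)/2\}$.

Divide time into cycles of $T$ slots. A packet is \emph{new} during the cycle in which it arrives, and \emph{old} afterwards. In each cycle, run the SB policy afresh on the new packets, blocking each slot independently with probability $\beta$. In a blocked slot, select an old packet, if there is one, without looking at the connectivities. Forward it by one hop if its station is connected.

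\medskip
\noindent\emph{Part 1: New packets.} On $\mathcal A$, each of $S_1,\ldots,S_m$ consists of fewer than $k$ stations with $\lambda_i\ge1/T$. So all the cuts belong to a deterministic family of at most $T^k+H+1$ sets. For each set in this family, the net input $\xi$ has mean at most $-2\nu$. For $0\le s\le1$, independence gives $\E e^{s\xi}\le\exp(-2\nu s+3s^2/2)$. Hence $\E e^{\nu(\xi+\nu)/2}\le1$.

By a union bound, outside an event of probability $\delta$, the sum of $\xi+\nu$ over any interval of the cycle, for any set in the family, is at most
\[
x=\frac2\nu\ln\frac{T^2(T^k+H+1)}{\delta}.
\]
A sum in (\ref{eq:path}) of length $u$ is then at most $nx-\nu u$. Put $\bar n=k+H+1\ge n$. It follows that $W_n\le\bar nx$, and that the maximum in (\ref{eq:path}) is attained with $u\le\bar nx/\nu$.

If blocking is ignored, the maximizing sum becomes a lower bound on $B^*$ for the original network. This changes the sum by at most the number of blocked slots among the last $\bar nx/\nu$. The mean of that number is at most $\beta\bar nx/\nu\le1$.

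These statements and Theorem \ref{thm:main} fail with probability at most $2\delta$. The new backlog never exceeds the number $A$ of arrivals in the cycle, and $\E A^4\le(2T)^4$. By the Cauchy--Schwarz inequality, the failure event contributes at most $4T^2\sqrt{2\delta}\le1$ to each of its first two moments. At every time, the mean new backlog is therefore at most $\E B^*+\Delta+2$.

Let $R$ be the total number of hops that the new packets still have to make at the end of a cycle. The same bounds give
\[
\E R^2\le(H+1)^2\big((\bar nx+\Delta)^2+1\big)\le T^{1/4}.
\]

\noindent\emph{Part 2: Old packets.} Let $J$ be the total number of hops that the old packets still have to make. It bounds their number and does not increase within a cycle. When it is positive, it decreases by one with conditional probability at least $\beta p$ per slot.

Let $J_i$ be its value at the start of cycle $i$. Let $\bar J_i$ be the average of $\E J$ over the starts of the slots of that cycle, with $\bar J_0=0$. The leftover $R$ of cycle $i$ is independent of $J_i$. Therefore
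\[
\E J_{i+1}^2\le\E J_i^2-\beta pT\bar J_i+2\,\E J_i\,\E R+\E R^2,\qquad \E J_i\le\bar J_{i-1}+\E R .
\]
Summing over cycles bounds the long-run average of $\E J$ by $3\E R^2/(\beta pT-2\E R)$. This is at most one, since $\beta pT\ge T^{3/8}$.

The average excess backlog is thus at most $\Delta+3$. The theorem follows because $\ell=O(\ln\omega)$.
\end{proof}

\section{Proof for Theorems \ref{thm:lower} and \ref{thm:lcq}}\label{app:lower}

It suffices to take $H=0$. Adding relays that are always connected leaves $B^*$ unchanged and cannot help a policy. All subscribers have $p_i=1/2$.

Let $y_i(t)$ be the number of arrivals to $i$ up to time $t$, minus the number of slots in which $i$ is the connected station of smallest label. Let $I_i(t)$ be the number of slots that $\pi$ wastes on $\{1,\ldots,i\}$, with $I_0=0$. Then
\begin{equation}\label{eq:id}
X_i=y_i+I_i-I_{i-1},\qquad B^\pi(T)=\sum_iy_i(T)+I_L(T).
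\end{equation}
Let $d_i=-\min_{0\le t\le T}y_i(t)$, and let $s_i$ be the first time at which the minimum is attained.

Consider the schedule that offers each slot only to the connected station of smallest label. At the end of the last offered slot that $i$ leaves unused, it holds at most one packet. From then on its queue changes as $y_i$ does. Hence
\begin{equation}\label{eq:static}
B^*(T)\le\sum_i\big(y_i(T)+d_i+1\big).
\end{equation}

\begin{proof}[Proof for Theorem \ref{thm:lcq}]
The walk $(y_1,y_2)$ has mean zero and a non-singular covariance matrix. By Donsker's theorem, the following event has probability bounded away from zero for large $T$. Throughout $[0,T]$, $y_1$ is within $\sqrt T/20$ of zero, and $y_2$ is within $\sqrt T/20$ of the function that rises linearly to $2\sqrt T$ at $t_0=\lfloor T/2\rfloor$ and returns linearly to zero at $T$.

On this event, (\ref{eq:static}) gives $B^*(T)\le0.2\sqrt T+2$, and (\ref{eq:id}) gives $X_1(t_0)+X_2(t_0)\ge1.9\sqrt T$. Under LCQ, $X_2-X_1$ has bounded increments, and its drift is at most $-1/2$ when it is positive. By \cite{Hajek}, it is below $0.1\sqrt T$ at time $t_0$ with probability tending to one. Then $X_1(t_0)\ge0.9\sqrt T$, and
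\[
X_1(T)\ge X_1(t_0)+y_1(T)-y_1(t_0)\ge0.8\sqrt T .\qedhere
\]
\end{proof}

\begin{proof}[Proof for Theorem \ref{thm:lower}]
We arrange that $y_1,\ldots,y_L$ reach their minima in this order. If each queue holds a logarithmic stock when its walk is at its minimum, these stocks add up to the claimed gap. If one of them does not, the policy has wasted many slots, and a different continuation of the arrivals exposes the loss.

Let $N=10\cdot2^{C_0L}$, where $C_0$ is a large absolute integer. Take the largest $L$ with $2^{L+1}N\le T$. Put
\[
\eta=120\sqrt N,\qquad t_i=2^iN,\qquad\lambda_i=2^{-i}(1+3\eta/N),\qquad z=\lfloor\tfrac1{10}\log_6N\rfloor .
\]
Then $L$ and $z$ are of order $\log T$. For large $T$ we have $\sum_i\lambda_i\le1$ and $\lambda_i\le1.1\cdot2^{-i}$. When discussing station $i$, we write $v=t/t_i$.

\medskip
\noindent\emph{Part 1: A scenario of probability at least $c_0^L$.} Let $F_i(t)$ count the slots up to $t$ in which stations $1,\ldots,i$ are all disconnected, with $F_0(t)=t$. Then
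\[
F_i(t)=\tfrac12F_{i-1}(t)+\zeta_i(F_{i-1}(t)),
\]
where the $\zeta_i$ are independent symmetric walks with steps $\pm1/2$. By Kolmogorov's inequality on dyadic ranges of $1+u/N$, each of them satisfies
\[
|\zeta_i(u)|\le2\sqrt N(1+u/N)^{3/4}\quad\text{for all }u
\]
with probability at least $1/2$. Suppose that all of them do. Induction on $i$ then gives $|F_i(t)-2^{-i}t|\le40\sqrt N(1+v)^{3/4}$. Indeed, the hypothesis for $i-1$ implies $1+F_{i-1}(t)/N\le4(1+v)$, and $20\cdot2^{3/4}+2\cdot4^{3/4}<40$. Consequently $F_{i-1}(t)-F_i(t)$ is within $\eta(1+v)$ of $2^{-i}t$.

Let $\psi$ be the piecewise linear function through the points
\[
(0,0),\ (0.5,0),\ (0.6,50),\ (0.9,50),\ (1,0),\ (1.3,0),\ (1.5,-20),\ (1.7,0),
\]
continued with slope $3$. Require that, for all $t$, the number of arrivals to $i$ be within $\eta(1+v)$ of $2^{-i}t+\eta\psi(v)$. This number has mean $2^{-i}t+3\eta v$ and variance between $0.4Nv$ and $1.1Nv$. Apply Donsker's theorem for $v\le1.7$, with tolerance $\eta$, and Kolmogorov's inequality on dyadic ranges afterwards. The requirement then has probability at least an absolute positive constant, uniformly in $i$.

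These requirements are independent of one another and of the connectivities. Let $\mathcal S$ be the event that they and the bounds on the $\zeta_i$ all hold. Then $\Pr(\mathcal S)\ge c_0^L$ for an absolute $c_0>0$. Choose $C_0$ so large that $N^{-1/4}=o(c_0^L/L)$.

On $\mathcal S$ we have $|y_i(t)-\eta\psi(v)|\le2\eta(1+v)$ for all $t$. Hence $y_i>-6\eta$ outside $(1.3t_i,1.7t_i)$, the time $s_i$ lies in this interval, and $15\eta\le d_i\le26\eta$. In particular, $s_1<\cdots<s_L$.

\medskip
\noindent\emph{Part 2: Large stocks.} By (\ref{eq:id}), $I_i(s_i)=I_{i-1}(s_i)+d_i+X_i(s_i)$. Each $I_i$ is non-decreasing. On $\mathcal S$, (\ref{eq:id}) and (\ref{eq:static}) therefore give
\[
B^\pi(T)-B^*(T)\ge\sum_i\big(X_i(s_i)-1\big).
\]
Suppose that, with probability at least $c_0^L/2$, $\mathcal S$ occurs and $X_i(s_i)>z$ for all $i<L$. The gap is then at least $(L-1)z-1$, and $c_0^L/2>1/T$, so the theorem holds. Otherwise we may fix $i<L$ such that
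\begin{equation}\label{eq:low}
\Pr\big(\mathcal S,\ X_i(s_i)\le z\big)\ge c_0^L/(2L).
\end{equation}

\noindent\emph{Part 3: A small stock causes waste.} Start a \emph{trial} whenever $y_i$ reaches a new minimum below $-6\eta$, $X_i\le z$, and no trial is running. The trial ends with the next arrival to $i$. On $\mathcal S$ there is such an arrival between $1.7t_i$ and $1.8t_i$, so all trials lie within $(1.2t_i,1.8t_i]$. Let $w$ be the number of slots of this interval that are wasted on $\{1,\ldots,i+1\}$.

Call a trial \emph{final} if $y_i$ never reaches a new minimum after it. On the event in (\ref{eq:low}) there is a final trial. At the end of a trial, $y_i$ is at most one above its running minimum. Its steps up and down have probabilities $\lambda_i(1-2^{-i})$ and $(1-\lambda_i)2^{-i}$. By the gambler's ruin formula, a given trial is final with conditional probability at most
\[
1-\Big(\frac{(1-\lambda_i)2^{-i}}{\lambda_i(1-2^{-i})}\Big)^2\le\frac{12\eta}{N}.
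\]
So one of the first $\lceil N^{1/4}\rceil$ trials is final with probability $O(N^{-1/4})$.

Call a trial \emph{successful} if, before its last slot, there are $z+1$ slots in which $i$ is the only connected station among $1,\ldots,i+1$. Queue $i$ can supply at most $z$ of these slots, so one of them is wasted on $\{1,\ldots,i+1\}$. Given the past, a trial is successful with probability
\[
\Big(\frac{2^{-i-1}(1-\lambda_i)}{2^{-i-1}(1-\lambda_i)+\lambda_i}\Big)^{z+1}\ge6^{-z-1}\ge\frac{N^{-1/10}}6 .
\]
By Chernoff's bound, the probability that $\lceil N^{1/4}\rceil$ trials take place with fewer than $N^{1/8}$ successes is $O(N^{-1/4})$. From (\ref{eq:low}) we obtain, for large $T$,
\[
\Pr\big(\mathcal S,\ w\ge N^{1/8}\big)\ge c_0^L/(3L).
\]

\noindent\emph{Part 4: The waste is not recovered.} Remove from the definition of $\mathcal S$ the requirements on the arrivals to $i+1$ after time $1.8t_i=0.9t_{i+1}$. Since $\pi$ is causal, the remaining requirements and $w$ are independent of those arrivals. Require instead that their cumulative number stay within $\eta(1+t/t_{i+1})$ of its mean. By Kolmogorov's inequality this has probability at least $1/2$.

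We obtain an event $\mathcal S'$, of probability at least $c_0^L/(6L)$, on which $w\ge N^{1/8}$ and
\[
y_{i+1}(t)\ge40\eta\qquad\text{for all }t\ge1.2t_i .
\]
The bounds of Part 1 still hold for the other stations, and for station $i+1$ up to time $1.8t_i$.

Define $M_0=0$ and $M_j(t)=\max_{0\le s\le t}\big(M_{j-1}(s)-y_j(s)\big)$. By (\ref{eq:id}) and induction, $I_j\ge M_j$. Also $M_j(T)\le M_{j-1}(T)+d_j$. On $\mathcal S'$,
\[
M_{i+1}(t_i)\ge\sum_{j<i}d_j-y_i(t_i)-y_{i+1}(t_i)\ge\sum_{j<i}d_j-7\eta ,
\]
whereas for $1.2t_i\le s\le T$,
\[
M_i(s)-y_{i+1}(s)\le\sum_{j\le i}d_j-40\eta\le\sum_{j<i}d_j-14\eta .
\]
So $M_{i+1}$ is constant on $[1.2t_i,T]$, and $I_{i+1}(1.8t_i)\ge M_{i+1}(T)+w$. Applying (\ref{eq:id}) at the later times $s_{i+2},\ldots,s_L$ gives
\[
I_L(T)\ge M_{i+1}(T)+w+\sum_{j\ge i+2}d_j\ge M_L(T)+N^{1/8}.
\]

Finally, apply Theorem \ref{thm:main} with $\delta=1/T$. Its proof excludes the complement of $\mathcal A$. On $\mathcal S'$ all the stations are ranked by time $T$. Consecutive rates differ by a factor of two, so on $\mathcal A$ the ranking is $1,\ldots,L$. The cuts are therefore among the sets $\{1,\ldots,j\}$.

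Recursion (\ref{eq:W}) for the full chain of these sets ends with the value $\sum_jy_j(T)+M_L(T)$. By (\ref{eq:path}), this is at least $W_n(T)$. Hence, on $\mathcal S'$ and outside an event of probability $1/T$,
\[
B^\pi(T)-B^*(T)\ge I_L(T)-M_L(T)-\Delta\ge N^{1/8}-\Delta .
\]
For large $T$ this exceeds $\ln^2T$, and $c_0^L/(6L)-1/T>1/T$.
\end{proof}

\end{document}
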